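# Fair Regression with Regression Oracles: Tight Lower Bounds and Optimal Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much accuracy can be guaranteed under statistical parity when a model class is accessed only through a regression solver. Agarwal, Dudík and Wu (2019) solve fair regression with a cost-sensitive classification oracle, propose cheaper heuristics based on regression oracles, and leave their improvement open. We determine how far such improvements can go under the square loss. Suppose that there are $k$ protected groups of comparable size, the parity slack is $\varepsilon$, and a fair predictor from the class explains variance $V$. For fixed $k$, the explained variance that a reduction to convex risk minimization can guarantee is
$$V^2+V\varepsilon^{1-1/k},$$
up to constants and one logarithmic factor. At zero slack with at least three groups, it is exactly $\bigl(\tfrac12-\sqrt{1/4-V}\bigr)^2$. The lower bounds allow exponentially many examples and oracle calls, and arbitrary randomized output. The matching algorithm uses polynomially many least-squares fits. Its regression targets leave the label range, and we show that no positive guarantee at zero slack is possible otherwise.

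## 1. Introduction

Reductions let us add a fairness constraint to a learning problem while reusing an existing solver. For real-valued scores, the solver at hand usually minimizes a convex loss. Statistical parity (SP), however, constrains the probability that the score exceeds each threshold, and these probabilities are not convex in the score.

Agarwal, Dudík and Wu (2019), henceforth ADW, handle this mismatch with a classification oracle for thresholded regressors. Since such an oracle is costly and may be unavailable, they also give heuristic reductions to least squares and other convex losses. Their paper closes by asking for better regression-based reductions. We determine the best guarantee that any such reduction can have.

Several earlier works avoid the mismatch by constraining only means or correlations (Calders et al., 2013; Johnson et al., 2016; Komiyama et al., 2018; Petrulionyte et al., 2026). Others enforce parity of distributions by post-processing, either with the protected attribute (Chzhen et al., 2020; Le Gouic et al., 2020) or without it (Chzhen et al., 2024; Divol & Gaucher, 2024; Generali Lince et al., 2026). The accuracy of the post-processing methods rests on good estimates of the true conditional expectations, which an oracle for a misspecified class need not supply.

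The closest negative results come from omniprediction. Gopalan et al. (2022) show that multicalibration for a class suffices for convex losses, but not for competing with thresholds of the class. Hu et al. (2023) obtain convex constraints from group multicalibration. For non-convex constraints they use a stronger condition on level sets, and they give counterexamples to weaker conditions. These examples show that particular sufficient conditions fail. To our knowledge, no earlier work identifies the accuracy attainable by arbitrary regression-based reductions under SP.

We show that this accuracy is governed by the gap between parity of means and parity of distributions. A regression oracle can optimize under mean constraints, and the resulting score can be rounded to satisfy SP. Conversely, a fair predictor can be hidden from every convex query behind its own conditional mean. We then bound the gap from both sides. The exponent $1-1/k$ arises because $k$ groups provide $k-1$ independent constraints, and each constraint can obstruct rounding over only a limited range of scales.

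**Scope.** Accuracy is measured by the square loss throughout. The lower bounds concern black-box reductions on worst-case classes, with the protected attribute excluded from the features. They do not restrict methods that exploit the structure of a particular class. We have not optimized the constants at positive slack.

## 2. Problem Formulation

Examples are triples $(X,A,Y)$ with $Y\in[0,1]$. The protected attribute $A$ takes $k\ge2$ values, with probabilities $p_a$, and $p=\min_ap_a>0$. A *randomized predictor* $\pi$ maps $X$ and independent randomness to a prediction $\hat Y\in[0,1]$. Given a class $\mathcal F$ of functions $\mathcal X\to[0,1]$, every distribution $Q\in\Delta(\mathcal F)$ is such a predictor.

**Definition 1 (Disparity).** As in ADW, let
$$\gamma_{a,z}(\pi)=\mathbb P[\hat Y\ge z\mid A=a]-\mathbb P[\hat Y\ge z],\qquad \operatorname{disp}(\pi)=\sup_{a,z}|\gamma_{a,z}(\pi)|.$$

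**Definition 2 (Gain).** The gain, or explained variance, of $\pi$ is
$$\operatorname{gain}(\pi)=\operatorname{Var}(Y)-\mathbb E[(Y-\hat Y)^2]\le\tfrac14 .$$

Fair regression with slack $\varepsilon$ maximizes $\operatorname{gain}(Q)$ over $Q\in\Delta(\mathcal F)$ subject to $\operatorname{disp}(Q)\le\varepsilon$. We suppose that a feasible $Q^\star$ has gain at least $V$, and ask what gain a learner can secure with disparity $\varepsilon+o(1)$. The answers involve the functions
$$\kappa(V)=\Bigl(\tfrac12-\sqrt{\tfrac14-V}\Bigr)^2\ge V^2,\qquad \rho_k(\nu)=\frac{10^{-6}\,\nu^{1-1/k}}{4\ln(2/\nu)},\qquad \rho_k(0)=0 .$$

**Example 1 (Mixing with a constant).** Use the unconstrained least-squares predictor with probability $\varepsilon$, and predict $\mathbb EY$ otherwise. This is feasible and has gain at least $\varepsilon V$. The optimal exponent $1-1/k$ approaches that of this baseline as $k$ grows.

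**Example 2 (Balanced binary labels).** Here the coefficient of determination is $R^2=4V$, and $\kappa$ maps it to $(1-\sqrt{1-R^2})^2$. Suppose that there are three groups and an exactly fair predictor has $R^2=0.36$. Then the best guarantee available from regression oracles at zero slack is $R^2=0.04$.

## 3. Supervised Learning Oracles

We consider three oracles, in increasing order of strength. Each returns an exact minimizer over $\mathcal F$ and may break ties arbitrarily.

**(1) Least squares with bounded targets.** The objective is $\sum_iW_i(f(x_i)-u_i)^2$, with $W_i\ge0$ and $u_i\in[0,1]$. The least-squares heuristic of ADW makes calls of this form.

**(2) Least squares.** The objective is the same, with arbitrary targets $u_i\in\mathbb R$.

**(3) Convex risk minimization.** The objective is $\sum_i\phi_i(f(x_i))$, where each $\phi_i:[0,1]\to\mathbb R$ is convex. This includes weighted logistic and quantile regression, as well as hinge-loss surrogates for cost-sensitive classification.

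A *reduction* receives i.i.d. examples, calls its oracle adaptively on any points of $\mathcal X$, and returns any randomized predictor. It sees each returned function in full, and its computation is unrestricted.

## 4. Fair Regression by Least Squares

We first relax SP to moment constraints, which oracle (2) can handle, and then round the relaxed solution.

### 4.1. Relaxation to Moment Constraints

Define
$$c(\pi)=\operatorname{Cov}(Y,\hat Y),\qquad v(\pi)=\mathbb E[(\hat Y-\mathbb EY)^2],\qquad m_a(\pi)=\mathbb E[\hat Y\mid A=a]-\mathbb E\hat Y .$$
These quantities are linear in $\pi$, and $\operatorname{gain}(\pi)=2c(\pi)-v(\pi)$.

**Lemma 1.**

*(i) If $\operatorname{disp}(\pi)\le\varepsilon$, then $|m_a(\pi)|\le\min\{\varepsilon,\,4\sqrt{v(\pi)\varepsilon/p}\}$ for all $a$.*

*(ii) If $g:\mathcal X\to[0,1]$ has gain at least $V>0$, then some randomized function of $g(X)$ has gain at least $\kappa(V)$ and disparity at most $\max_a|m_a(g)|$.*

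The rounding in (ii) flips a coin with bias $g(X)$ and predicts the mean label given the outcome.

### 4.2. Rounding with Slack

The coin flip does not exploit the slack. The next lemma does, and it is our main technical result.

**Lemma 2.** *Let $\varepsilon\in(0,1]$. Let $G$ be a finitely valued function of $X$ such that*
$$\mathbb EG=0,\qquad \mathbb EG^2\le1,\qquad |\mathbb E[G\mid A=a]|\le4\sqrt{\varepsilon/p}\quad\text{for all }a,$$
*and let $\sigma=\operatorname{Cov}(Y,G)>0$. Then some randomized function of $G$ has disparity at most $\varepsilon$ and gain at least $\sigma^2\rho_k(p\varepsilon)$.*

If no such function existed, linear programming duality would give a certificate of failure at each of $k$ scales. In Appendix B we show that these certificates are linearly independent, although they lie in a space of dimension at most $k-1$.

### 4.3. Algorithm and Generalization Bounds

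Let $1/\eta\ge2$ be an integer and $\mathcal Z=\{0,\eta,\dots,1\}$. Hats denote empirical quantities, and $C_0$ is a sufficiently large absolute constant. The first stage below uses the saddle-point approach of Agarwal et al. (2018). The second is post-processing by a linear program on held-out data, as in Hardt et al. (2016) and Woodworth et al. (2017).

> **Algorithm 1: Fair regression by least squares**
>
> Input: $n$ examples, slack $\varepsilon$, granularity $\eta$.
>
> 1. For each $(c_0,v_0,m_0)\in\mathcal Z^3$, use the first half of the data to find $Q\in\Delta(\mathcal F)$ that minimizes, within $O(\eta)$,
> $$\max\bigl\{c_0-\hat c(Q),\ \ \hat v(Q)-v_0,\ \ \max_a|\hat m_a(Q)|-m_0\bigr\}.$$
> Record the function $g(x)=\mathbb E_{f\sim Q}f(x)$, rounded down to $\mathcal Z$.
> 2. For each recorded $g$, use the second half to minimize the empirical square loss over randomized maps from $g(X)$ to $\mathcal Z$, subject to empirical disparity at most $\varepsilon+C_0\eta$.
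> 3. Return the predictor $\hat\pi$ with the smallest loss in Step 2.

Let $R_m(\mathcal F)$ denote the worst-case Rademacher complexity of $\mathcal F$ on $m$ points.

**Theorem 1.** *Suppose that $n\ge C_0\eta^{-3}\ln(k/(\eta\delta))/p$ and that $R_m(\mathcal F)\le\eta$ for all $m\ge pn/4$. Algorithm 1 makes $O(\eta^{-5}\ln k)$ calls to oracle (2). If some $Q^\star\in\Delta(\mathcal F)$ has disparity at most $\varepsilon\in[0,1]$ and gain at least $V>0$, then with probability at least $1-\delta$,*
$$\operatorname{disp}(\hat\pi)\le\varepsilon+O(\eta),\qquad \operatorname{gain}(\hat\pi)\ge\max\{\kappa(V),\ V\rho_k(p\varepsilon)\}-O(\sqrt\eta).$$

## 5. Lower Bounds for Regression-based Reductions

We now show that even oracle (3) cannot substantially improve on Theorem 1.

**Definition 3 (Ceiling).** A pair $\alpha,\beta\ge0$ is a *ceiling at $(k,V)$* for an oracle type if the following holds for some $c>0$ and all sufficiently large $d$. For every reduction using at most $e^{cd}$ examples and calls, there are a distribution, a class $\mathcal F$ and a valid oracle such that:

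1. There are $k$ equally likely groups, labels are binary, and $\mathcal F$ has pseudo-dimension at most $d$.
2. Some $f^\star\in\mathcal F$ has disparity zero and gain at least $V$.
3. The output $\hat\pi$ satisfies $\ \mathbb E\operatorname{gain}(\hat\pi)\le\alpha+\beta\,\mathbb E\operatorname{disp}(\hat\pi)+e^{-cd}$.

Thus a reduction that guarantees disparity $\varepsilon+o(1)$ cannot guarantee gain above $\alpha+\beta\varepsilon$. These instances are statistically easy. With a classification oracle, the algorithm of ADW attains gain $V-o(1)$ and disparity $o(1)$ on them, using a number of examples and calls polynomial in $d$.

### 5.1. Gap Instances

A *template* is a finitely valued tuple $(G,A,Y,U)$ with $G,U\in[0,1]$, binary $Y$ and uniform $A$, such that
$$U\text{ is independent of }A,\qquad \mathbb E[U\mid G,A,Y]=G. \tag{1}$$
We think of $U$ as a fair score and of $G$ as its visible part. The score $G$ has the same mean in every group, but its distribution may vary across groups.

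Fix $2\le m\le k$ and $\Lambda>1$. Define points of alternating sign by
$$x_m=1,\qquad x_{m-1}=-1,\qquad x_j=x_{j+2}/\Lambda\quad(0\le j\le m-2),$$
and put $v=\Lambda^{-(m-1)}$.

**Lemma 3.** *For any $q\in(0,1]$, $\tau\in(0,\frac12]$ and $0<\omega\le1/(2|x_1|)$, there is a template with*
$$\operatorname{gain}(U)\ge v\bigl(2\omega\tau(1-q)-\tau^2(1+mq)\bigr)$$
*in which every randomized function $\pi$ of $G$ satisfies*
$$\operatorname{gain}(\pi)\le\omega^2v^2+\frac{8m^2\omega^2v\Lambda}{q}\operatorname{disp}(\pi).$$

The construction stops one martingale at a different scale in each group. Parity then forces every threshold probability of $\pi$ to be nearly affine in $G$. Since probabilities are nonnegative, the outer points limit the slope.

### 5.2. Hiding the Fair Predictor

**Lemma 4.** *Suppose that a template has $\operatorname{gain}(U)>V$, and that every randomized function $\pi$ of $G$ satisfies $\operatorname{gain}(\pi)\le\alpha+\beta\operatorname{disp}(\pi)$. Then $(\alpha,\beta)$ is a ceiling at $(k,V)$ for oracle (3).*

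We realize $U$ as a random function on a large domain. By (1), its values have mean $G$ even after conditioning on the training data. We then add a small class of decoys, one of which almost always does at least as well on a given convex query. The general plan of turning a relaxation gap into an oracle lower bound is familiar from submodular optimization (Vondrák, 2013).

### 5.3. Tight Bounds

Combining Lemmas 3 and 4 gives our main results.

**Theorem 2.** *For all $k\ge2$, $V\in(0,\frac14)$ and $\varepsilon\in[0,1)$, oracle (3) has a ceiling $(\alpha,\beta)$ at $(k,V)$ with*
$$\alpha+\beta\varepsilon\le400V^2+90k^3V\varepsilon^{1-1/k}.$$

For equally likely groups and $\varepsilon>0$, this matches Theorem 1 within a factor $O(k^4\ln(k/\varepsilon))$. At zero slack, the match is exact once there are three groups.

**Theorem 3.** *Let $V\in(0,\frac14)$. If $k\ge3$ and $\alpha>\kappa(V)$, then oracle (3) has a ceiling $(\alpha,\beta)$ at $(k,V)$ for some finite $\beta$. For $k=2$, the same holds whenever $\alpha>4V^2$.*

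Finally, the unrestricted targets in Algorithm 1 are necessary.

**Theorem 4.** *For every $V\in(0,\frac14)$, oracle (1) has a ceiling $(0,\beta)$ at $(2,V)$ for some finite $\beta$.*

Consequently, at zero slack no reduction with targets in $[0,1]$ can guarantee to beat a constant, even when the class contains an almost perfect fair predictor. Allowing real targets raises the guarantee to that of Theorem 1, and allowing all convex losses adds essentially nothing more. We leave open whether the logarithmic factor is needed, and the exact zero-slack curve for two groups.

## A. Proof of Lemma 1

For (i), in every group we have $\mathbb E[(\hat Y-\mathbb EY)^2\mid A=a]\le v(\pi)/p$. Chebyshev's inequality, applied to the tail on the side of $z$, gives
$$|\gamma_{a,z}(\pi)|\le\min\Bigl\{\varepsilon,\ \frac{v(\pi)}{p\,(z-\mathbb EY)^2}\Bigr\}.$$
Since $m_a(\pi)=\int_0^1\gamma_{a,z}(\pi)\,dz$, both bounds follow by integration.

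For (ii), draw $B\sim\mathrm{Bernoulli}(g(X))$ and predict $\mathbb E[Y\mid B]$. The disparity is at most $\max_a|m_a(g)|$. With $s=2c(g)>0$, the gain is $c(g)^2/\operatorname{Var}(B)\ge s^2$. By Cauchy–Schwarz, $v(g)\ge c(g)^2/\operatorname{Var}(Y)\ge s^2$. Hence $V\le s-s^2$, which implies $s^2\ge\kappa(V)$. ∎

## B. Proof of Lemma 2

Write $\mathbb E[h;B]=\mathbb E[h\mathbf 1_B]$, and set
$$\zeta=\tfrac1{100},\quad \nu=p\varepsilon\le\tfrac12,\quad L=\ln\frac2\nu>1,\quad \Lambda=\nu^{-1/k},\quad \lambda=\frac{\zeta^3\Lambda}{4L},\quad \rho=\nu\lambda=\rho_k(\nu).$$
Define the following functions of $G$:
$$y=\frac{\mathbb E[Y\mid G]-\mathbb EY}{\sigma},\qquad \Delta_a=\frac{\mathbb P[A=a\mid G]}{p_a}-1 .$$
Then $\mathbb Ey=\mathbb E\Delta_a=0$, $\mathbb E[yG]=1$ and $|\Delta_a|\le1/p$. For any function $K$ of $G$, we have $\mathbb E[\Delta_aK]=\mathbb E[K\mid A=a]-\mathbb EK$. Since $\sum_ap_a\Delta_a=0$, the span $W$ of the $\Delta_a$ has dimension at most $k-1$.

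Assume, for contradiction, that every randomized function of $G$ with disparity at most $\varepsilon$ has gain less than $\sigma^2\rho$.

**Two consequences of the assumption.** First,
$$\mathbb E[y^2;\,|y|>\sqrt\lambda]\le\rho. \tag{2}$$
To see this, suppose that $B=\{|y|>\sqrt\lambda\}$ has positive probability. On $B$, predict $\mathbb E[Y\mid G]$ with probability $\min\{1,\nu/\mathbb P(B)\}$. In all other cases predict $\mathbb EY$. In each group, the prediction differs from $\mathbb EY$ with probability at most $\nu/p=\varepsilon$, so it is feasible. Its gain is at least $\sigma^2\min\{\mathbb E[y^2;B],\nu\lambda\}$, which proves (2).

Second, call a $[0,1]$-valued function $K$ of $G$ *feasible* if $|\mathbb E[\Delta_aK]|\le\varepsilon$ for all $a$. Flip a coin with bias $K$ and predict the mean label given the outcome. For nonconstant $K$, the gain is $\sigma^2\mathbb E[yK]^2/(\mathbb EK(1-\mathbb EK))$. Therefore
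$$\mathbb E[yK]^2\le\rho\,\mathbb EK\qquad\text{for every feasible }K. \tag{3}$$

The rest of the proof uses only (2), (3) and the moment conditions. All of these are invariant under $(y,G)\mapsto(-y,-G)$.

**Choosing the scales.** Let $r(t)=\mathbb E(|y|-t)_+^2$, which is continuous and nonincreasing. Since $\mathbb Ey^2\ge1$, the triangle inequality gives $r(\frac12)\ge\frac14$. By (2), $r(\sqrt\lambda)\le\rho\le\zeta^2/2$. Hence $r(t_0)=\zeta^2$ for some $t_0\in(\frac12,\sqrt\lambda)$, and
$$2\int_{t_0}^{\sqrt\lambda}\mathbb E(|y|-t)_+\,dt\ge\frac{\zeta^2}2,\qquad \int_{t_0}^{\sqrt\lambda}\frac{dt}t\le L .$$
So some $t\in[t_0,\sqrt\lambda]$ has $\mathbb E(|y|-t)_+\ge\zeta^2/(4Lt)$. After changing signs if necessary,
$$r(t)\le\zeta^2,\qquad \mathbb E[y;\,y>t]\ge\mu:=\frac{\zeta^2}{8Lt}. \tag{4}$$
Define
$$\theta_0=\frac t2,\qquad \theta_1=\zeta\mu=\frac{\lambda}{2\Lambda t},\qquad \theta_{j+2}=\frac{\theta_j}{\Lambda},\qquad s_j=(-1)^j,\qquad R_j=\frac\zeta{\theta_j}.$$
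The sequence $\theta_j$ is nonincreasing because $\lambda/\Lambda\le t^2\le\lambda$. Also $\theta_j\theta_{j+1}=\lambda\Lambda^{-j-1}/4$, so
$$\theta_{k-1}\theta_k=\rho/4,\qquad \theta_{k-2}^2\ge\Lambda\rho/4. \tag{5}$$

**One certificate for each scale.** Fix $0\le j\le k-1$. By (3), every feasible $K$ satisfies
$$\mathbb E[(s_jy-\theta_j)K]\le\sqrt{\rho\,\mathbb EK}-\theta_j\mathbb EK\le\frac{\rho}{4\theta_j}.$$
Maximizing the left side over feasible $K$ is a finite linear program. By duality, there is $\psi_j=\sum_a\xi_a\Delta_a\in W$ such that $e_j=(s_jy-\theta_j-\psi_j)_+$ satisfies
$$\mathbb Ee_j+\varepsilon\|\xi\|_1\le\frac\rho{4\theta_j}.$$
Using (5) and the hypothesis on the group means of $G$, we obtain
$$\psi_j\ge s_jy-\theta_j-e_j,\qquad \mathbb Ee_j\le\theta_k,\qquad |\psi_j|\le\frac\lambda{4\theta_j},\qquad |\mathbb E[\psi_jG]|\le\frac{\sqrt{\rho\lambda}}{\theta_j}. \tag{6}$$
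The function $\psi_j-s_jy$ has mean zero, and its negative part is at most $\theta_j+e_j$. Thus
$$\mathbb E|\psi_j-s_jy|\le4\theta_j. \tag{7}$$

**Localizing the certificates.** Note that $\mathbb E[|G|;|G|>R]\le1/R$. Together with (4), (6) and (7), this gives
$$\mathbb E\bigl[(|y|+\theta_0)|G|;\ |G|>R_1\bigr]\le\sqrt{r(t)}+\frac{3t}{2R_1}\le2\zeta, \tag{8}$$
$$\mathbb E\bigl[e_j|G|;\ |G|\le R_k\bigr]\le\theta_kR_k=\zeta, \tag{9}$$
$$\mathbb E\bigl[|\psi_j-s_jy|\,|G|;\ |G|\le R_j\bigr]\le4\theta_jR_j=4\zeta, \tag{10}$$
$$\mathbb E\bigl[|\psi_jG|;\ |G|>R_{j+2}\bigr]\le\frac{\lambda}{4\zeta\Lambda}\le\zeta. \tag{11}$$
In (8) we used $|y|\le t+(|y|-t)_+$ and Cauchy–Schwarz.

Let $H=\{R_1<|G|\le R_k\}$ and $\|h\|=\mathbb E[|hG|;H]$, and put
$$h_j=(\psi_j)_+\,\mathbf 1_H\,\mathbf 1\{R_j<|G|\le R_{j+2}\}.$$
Then
$$\|\psi_j-h_j\|\le10\zeta. \tag{12}$$
Indeed, the region $|G|\le R_j$ contributes at most $6\zeta$, by (8) and (10). The region $|G|>R_{j+2}$ contributes at most $\zeta$, by (11). Between them only the negative part of $\psi_j$ remains. It is at most $|y|+\theta_0+e_j$, so it contributes at most $3\zeta$, by (8) and (9).

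Next define
$$\ell_j=\mathbb E[\psi_jG;\,|G|\le R_1],\qquad n_j=\mathbb E[\psi_jG;\,|G|\le R_k].$$
From $\mathbb E[yG]=1$, (8) and (10),
$$|\ell_j-s_j|\le6\zeta\qquad(j\ge1). \tag{13}$$
From (5), (6) and (11),
$$|n_j|\le2\sqrt{\lambda/\Lambda}+\zeta\le2\zeta\qquad(j\le k-2). \tag{14}$$

**Ruling out a linear relation.** Since $\dim W<k$, there are coefficients with
$$\sum_{j=0}^{k-1}c_j\psi_j=0,\qquad \sum_j|c_j|=1,\qquad c_0\ge0 .$$
In particular $\sum_jc_jn_j=0$. So (14) also bounds $|c_{k-1}n_{k-1}|$ by $2\zeta$, and
$$\sum_j|c_jn_j|\le4\zeta. \tag{15}$$

Let $S=\sum_{j\ge1}c_js_j$. By (7), $\mathbb E|c_0\psi_0+Sy|\le4\theta_1$. On $\{y>t\}$ we have $\psi_0\ge y/2-e_0$, and hence
$$(c_0/2+S)\,\mathbb E[y;\,y>t]\le4\theta_1+\theta_k\le5\zeta\mu .$$
By (4), $c_0/2+S\le5\zeta$. Now (13) yields
$$c_0\ell_0=-\sum_{j\ge1}c_j\ell_j\ge-S-6\zeta\ge c_0/2-11\zeta,$$
and therefore
$$\sum_j|c_j|s_j\ell_j\ge(c_0/2-11\zeta)+(1-c_0-6\zeta)\ge\tfrac12-17\zeta .$$
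Since $\mathbb E[\psi_jG;H]=n_j-\ell_j$, combining this with (12) and (15) gives
$$\sum_j|c_j|s_j\,\mathbb E[h_jG]\le-\tfrac12+31\zeta. \tag{16}$$

On the other hand, let $u=\sum_{j\text{ even}}c_jh_j$ and $w=\sum_{j\text{ odd}}c_jh_j$. Within each sum, the $h_j$ are nonnegative and have disjoint supports. Thus $\sum_j|c_j|s_jh_j=|u|-|w|$, whose absolute value is at most $|u+w|$. The left side of (16) therefore has absolute value at most
$$\|u+w\|=\Bigl\|\sum_jc_j(h_j-\psi_j)\Bigr\|\le10\zeta .$$
This forces $41\zeta\ge\frac12$, a contradiction. ∎

## C. Proof of Theorem 1

**Oracle calls.** The objective in Step 1 is a maximum of $2k+2$ bounded linear functions of $Q$. Run multiplicative weights over these functions, with $\eta$-approximate best responses from $\mathcal F$. After $O(\eta^{-2}\ln k)$ rounds, the uniform distribution over the responses is $O(\eta)$-optimal (Freund & Schapire, 1999).

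To find a response, add $\eta\,\hat{\mathbb E}[f^2]$ to the current convex combination. This changes it by at most $\eta$. Up to a constant, the result is the average of $wf(X_i)^2-2b_if(X_i)$, for some $w\ge\eta$ and real $b_i$. This is a least-squares objective with targets $b_i/w$. There are $O(\eta^{-3})$ grid points, which gives the stated number of calls.

**Empirical deviations.** By a Chernoff bound, each half contains at least $pn/4$ examples from every group, except with probability $\delta/3$.

Lemma 2 of ADW states that, with probability $1-\delta'$, empirical means of a $[-1,1]$-valued, 1-Lipschitz transformation of $f(X)$ on $m$ examples deviate by at most
$$4R_m(\mathcal F)+2/\sqrt m+\sqrt{2\ln(2/\delta')/m},$$
uniformly over $\mathcal F$. The transformation may depend on the label. Apply this to $Yf$, $f^2/2$ and $f$, and to $f$ within each group, and apply Hoeffding's inequality to $Y$. Except with probability $\delta/3$, the quantities $\hat c,\hat v,\hat m_a$ are then accurate to $O(\eta)$ on all of $\Delta(\mathcal F)$.

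In Step 2, there are $\exp(O(\eta^{-1}\ln(1/\eta)))$ pairs consisting of a recorded $g$ and a deterministic map $\mathcal Z\to\mathcal Z$. By Hoeffding's inequality, except with probability $\delta/3$, all their losses and values $\gamma_{a,z}$ are estimated within $O(\eta)$. Linearity extends this to randomized maps. It therefore suffices to exhibit one good post-processing of one recorded $g$.

**A good candidate exists.** Write $c^\star=c(Q^\star)$, $v^\star=v(Q^\star)$ and $m^\star=\max_a|m_a(Q^\star)|$. Consider the grid point nearest to $(c^\star,v^\star,m^\star)$. Averaging over $Q$ preserves $c$ and $m_a$, and it does not increase $v$. So for an absolute constant $C$, the recorded function satisfies
$$c(g)\ge c^\star-C\eta,\qquad v(g)\le v':=v^\star+C\eta,\qquad |m_a(g)|\le m^\star+C\eta .$$
Put $V'=V-3C\eta$ and $\varepsilon'=\varepsilon+C\eta$, so that $2c(g)-v'\ge V'$. If $V'\le0$, the constant $\mathbb EY$ suffices. Otherwise, Lemma 1 gives a post-processing with disparity at most $\varepsilon'$ and gain at least $\kappa(V')\ge\kappa(V)-\sqrt{3C\eta}$.

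For the other term, let $G=(g(X)-\mathbb Eg(X))/\sqrt{v'}$. Then $\sigma>0$ and $\sigma^2=c(g)^2/v'\ge2c(g)-v'\ge V'$. By Lemma 1 and Cauchy–Schwarz,
$$|m_a(g)|\le4\sqrt{v^\star\varepsilon/p}+C\eta\le4\sqrt{v'\varepsilon'/p}.$$
If $\varepsilon'\le1$, Lemma 2 gives disparity at most $\varepsilon'$ and gain at least $V'\rho_k(p\varepsilon')\ge V'\rho_k(p\varepsilon)$. If $\varepsilon'>1$, the predictor $\mathbb E[Y\mid G]$ is feasible and has gain at least $\sigma^2$.

Finally, round the predictions down to $\mathcal Z$. This map is monotone, so it does not increase disparity, and it changes the gain by at most $2\eta$. ∎

## D. Proof of Lemma 3

**Construction.** The magnitudes $|x_j|$ are nondecreasing, and $|x_jx_{j+1}|=v\Lambda^j$. For $0\le j<m$, let $\mu_j$ be the mean-zero law on $\{x_j,x_{j+1}\}$. Its variance is $v\Lambda^j$.

There is a martingale $M_0,\dots,M_{m-1}$ with $M_j\sim\mu_j$. If $M_j=x_{j+1}$, it stays in place. If $M_j=x_j$, it moves to $x_{j+1}$ or $x_{j+2}$ with mean $x_j$. This is the interval-exit construction of Chacon and Walsh (1976).

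Independently, draw $A$ uniformly from $\{0,\dots,k-1\}$, and draw $J\in\{0,\dots,m-1\}$ with $\mathbb P[J\ge j]=q\Lambda^{-j}$ for $1\le j<m$. Let $I=A$ if $A\le J$, and $I=0$ otherwise. Set
$$G=\tfrac12+\tau M_I,\qquad U=\tfrac12+\tau M_J,\qquad S=M_0\mathbf 1\{I=0\},\qquad Y\sim\mathrm{Bernoulli}(\tfrac12+\omega S).$$
Clearly $U$ is independent of $A$. Since $I\le J$, conditioning on $A,J,M_0,\dots,M_I$ and $Y$ proves (1).

Let $w=\mathbb P[I=0]\ge1-q$. Then $\mathbb E[SM_J]=wv$ and $\mathbb EM_J^2\le v(1+mq)$. This gives the bound on $\operatorname{gain}(U)$.

**Threshold probabilities are nearly affine.** Let $\pi$ be a randomized function of $G$ with disparity $D$, and write its prediction as $\frac12+\omega Z$. Then
$$\operatorname{gain}(\pi)=\omega^2\,\mathbb E[2ZS-Z^2]=2\omega^2\int_0^\infty\sum_{s=\pm1}\mathbb E\bigl[(sS-z)\mathbf 1\{sZ>z\}\bigr]\,dz. \tag{17}$$
Fix $s$ and $z$, and write
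$$K(x):=\mathbb P[sZ>z\mid M_I=x]=b_0+b_1x+e(x),\qquad e(x_0)=e(x_1)=0 .$$
Thus $b_0=\mu_0(K)\ge0$.

In group $0$, the law of $M_I$ is $\mu_0$. In group $j\in\{1,\dots,m-1\}$, it is $(1-q\Lambda^{-j})\mu_0+q\Lambda^{-j}\mu_j$. Comparing these two groups gives
$$\frac{2D\Lambda^j}q\ge|\mu_j(K)-\mu_0(K)|=\frac{v\Lambda^j}{|x_j|+|x_{j+1}|}\left|\frac{e(x_j)}{|x_j|}+\frac{e(x_{j+1})}{|x_{j+1}|}\right| .$$
By induction on $i$, it follows that $|e(x_i)|/|x_i|\le4mD|x_i|/(qv)$.

**Bounding the gain.** The expectation in (17) is at most $w(svb_1-zb_0)$. Take any $x_i$ of sign $-s$, and put $z_i=v/|x_i|$. The inequality $K(x_i)\ge0$ gives $svb_1\le b_0z_i+v|e(x_i)|/|x_i|$. Hence the expectation is at most
$$b_0(z_i-z)_++\frac{4mD}{q}\,|x_i|\,\mathbf 1\{i\ge2\}. \tag{18}$$
Among the points of sign $-s$, choose the smallest index $i$ with $z_i\le z$. If there is none, then $z<v$, and we choose the point $x_i=-s$.

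With this choice, the first term of (18) equals $b_0(v-z)_+$. For fixed $z$, the values of $b_0$ for the two signs sum to at most one. So the first terms integrate to at most $v^2/2$.

An index $i\ge2$ is used for only one sign, and only when $z<z_{i-2}=\Lambda v/|x_i|$. So the second terms integrate to at most $4m^2D\Lambda v/q$. Substituting into (17) completes the proof. ∎

## E. Proof of Lemma 4

Constants in this appendix may depend on the template. For a large integer $r$, let $N=2^r$ and $\mathcal X=\operatorname{supp}(G)\times\{1,\dots,N\}$. Let $g(x)$ be the first coordinate of $x$.

Call a random function $f$ on $\mathcal X$ *admissible* if its values are independent and each $f(x)$ has one of the following laws:

- the law of $U$ given $G=g(x)$;
- the law of $U$ given $(G,A,Y)=(g(x),a,y)$, for some $a,y$ that may depend on $x$.

Call $\mathcal F_0$ a *decoy class* if adding any one function to it leaves pseudo-dimension $O(r)$, and if every admissible $f$ and every fixed oracle objective $\Phi$ satisfy
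$$\mathbb P\Bigl[\Phi(f)<\min_{\mathcal F_0}\Phi\Bigr]\le e^{-\Omega(r)}. \tag{19}$$

### E.1. From Decoys to a Ceiling

This part does not use the conditional-mean identity in (1).

**The instance.** Draw the values $f^\star(x)$ independently, each from the law of $U$ given $G=g(x)$. To generate an example, draw $(G,A,Y,U)$ from the template, and then draw $X$ uniformly from $\{x:g(x)=G,\ f^\star(x)=U\}$. We condition on all these sets being nonempty, which has probability $1-e^{-\Omega(N)}$.

The tuple $(g(X),A,Y,f^\star(X))$ has exactly the law of the template. So $f^\star$ has disparity zero and the same gain as $U$. Let $\mathcal F=\mathcal F_0\cup\{f^\star\}$. The oracle returns a fixed minimizer over $\mathcal F_0$, unless $f^\star$ is strictly better.

**An ideal experiment.** Consider $n$ training examples and one test example. In the ideal experiment, draw $n+1$ independent template tuples $(G_i,A_i,Y_i,U_i)$. Independently, draw distinct indices $t_i\in\{1,\dots,N\}$ uniformly. Set $X_i=(G_i,t_i)$ and $f^\star(X_i)=U_i$, and draw the other values of $f^\star$ as before.

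We claim that the joint law of $f^\star$ and the examples changes by $O(n/\sqrt N+n^2/N)$ in total variation. Given $f^\star$, consider an intermediate example distribution. It draws $G$, then a uniform index, and then $(A,Y)$ from the template conditioned on $(G,U)=(g(X),f^\star(X))$. It differs from the real example distribution only through the marginal of $(g(X),f^\star(X))$. That marginal is formed from empirical frequencies of $N$ independent draws for each value of $G$, so the expected distance is $O(N^{-1/2})$ per example. Conditioning the intermediate experiment on distinct indices gives the ideal one, which proves the claim.

**The oracle does not reveal $f^\star$.** In the ideal experiment, simulate the reduction using the oracle for $\mathcal F_0$. Its $T$ queries are determined by the training examples and its own randomness. Conditioned on these, $f^\star$ is admissible. By (19), the oracle for $\mathcal F$ gives the same answers, except with probability $Te^{-\Omega(r)}$.

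In the simulation, the training examples, the test index and the reduction's randomness are jointly independent of the test tuple $(G,A,Y)$. The test prediction is therefore a randomized function $\pi$ of $G$.

Suppose that $n,T\le e^{c'r}$ for a small $c'>0$. Averaged over instances and runs, the real law of $(A,Y,\hat Y)$ is then within $e^{-\Omega(r)}$ of its law under $\pi$. All instances share the law of $(A,Y)$. Hence gain and each $\gamma_{a,z}$ are affine in the joint law, and disparity is convex. It follows that
$$\mathbb E\operatorname{gain}(\hat\pi)\le\operatorname{gain}(\pi)+e^{-\Omega(r)},\qquad \operatorname{disp}(\pi)\le\mathbb E\operatorname{disp}(\hat\pi)+e^{-\Omega(r)} .$$
Take $r$ to be a small multiple of $d$, rounded down, and take $c$ small enough. The inequality in Definition 3 then holds on average over instances, and so it holds for some instance.

### E.2. Decoys for Convex Losses

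**Perturbing the template.** Choose $b>0$ such that $b^2<\operatorname{gain}(U)-V$, and such that distinct points of $\operatorname{supp}(G)\cup\operatorname{supp}(U)\cup\{0,1\}$ are at least $2b$ apart. Whenever $0<U<1$, add an independent symmetric $\pm b$ to $U$. This preserves (1) and lowers the gain by at most $b^2$.

Now $U=G$ when $G\in\{0,1\}$, and $|U-G|\ge b$ otherwise. Let $\mathcal X^\circ=\{x:0<g(x)<1\}$. If this set is empty, then $\{g\}$ is a decoy class, so assume it is not. For admissible $f$ and $x\in\mathcal X^\circ$, the difference $f(x)-g(x)$ has mean zero and magnitude in $[b,1]$. Each of its signs therefore has probability at least $b/2$.

**The class.** We use the net theorem of Haussler and Welzl (1987). For a probability measure and a family of VC dimension $h$, it gives a set of $O((h/\theta)\ln(h/\theta))$ points meeting every member of measure at least $\theta$. Hence there is $\Sigma\subseteq\{\pm1\}^{\mathcal X^\circ}$, with $\ln|\Sigma|=O(r)$, that meets every halfspace of uniform measure at least $11^{-r}$.

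Let $s=\lceil r/b\rceil$. Let $\mathcal S$ be the finite set consisting of the values of $U$ and all values $g(x)\pm b$ with $x\in\mathcal X^\circ$. For each $\sigma\in\Sigma$, take the function equal to $g+b\sigma$ on $\mathcal X^\circ$ and to $g$ elsewhere. The class $\mathcal F_0$ consists of all modifications of these functions at up to $s$ points, with new values in $\mathcal S$.

A pseudo-shattered set of size $h$ involves $h$ distinct points of $\mathcal X$. On these, $\mathcal F_0$ and one additional function produce at most $1+|\Sigma|\sum_{i\le s}\binom hi$ patterns. This forces $h=O(\ln|\Sigma|+s)=O(r)$.

**Choosing a decoy.** Write a query as $\Phi(f)=\sum_x\phi_x(f(x))$, with each $\phi_x$ convex. For $x\in\mathcal X^\circ$, let $L_x$ be the affine function that agrees with $\phi_x$ at $g(x)\pm b$, and let $a_x$ be its slope. By convexity, $\phi_x(f(x))\ge L_x(f(x))$ for admissible $f$.

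We separate the large slopes from the rest, following Montgomery-Smith (1990). Let $I\subseteq\mathcal X^\circ$ index the $s$ largest values $|a_x|$, and let $t$ be the smallest of these values. Let $w^2=\sum_{x\notin I}a_x^2$, where such sums range over $\mathcal X^\circ\setminus I$. We claim that some $\sigma\in\Sigma$ satisfies
$$\sum_{x\notin I}a_x\sigma_x\le\frac{rt}2-\frac{\sqrt r\,w}4. \tag{20}$$

If $w\le2\sqrt r\,t$, the right side is nonnegative, so this halfspace has measure at least $\frac12$. Otherwise, every $a_x^2$ outside $I$ is less than $w^2/(4r)$. These coordinates can then be partitioned greedily into $r$ blocks, each of squared norm at least $w^2/(2r)$.

A Rademacher sum $Z$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Paley–Zygmund and symmetry, each block sum is at most minus half its norm with probability at least $3/32>1/11$. If this happens in all blocks, (20) holds. In both cases the halfspace has measure at least $11^{-r}$, which proves the claim.

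Let $f_0\in\mathcal F_0$ be the function for this $\sigma$, modified on $I$ to minimize each $\phi_x$ over $\mathcal S$.

**Comparing with $f$.** Let $B$ count the points $x\in I$ with $a_x(f(x)-g(x))\ge0$. At each such point, $\phi_x(f(x))-\phi_x(f_0(x))\ge2bt$. At the other points of $I$, this difference is nonnegative. By (20),
$$\Phi(f)-\Phi(f_0)\ge2bt\Bigl(B-\frac r4\Bigr)+\Bigl(\sum_{x\notin I}a_x(f(x)-g(x))+\frac{b\sqrt r\,w}4\Bigr).$$
Since $\mathbb EB\ge r/2$, a Chernoff bound shows that the first term is negative with probability at most $e^{-r/16}$. By Hoeffding's inequality, the second is negative with probability at most $e^{-b^2r/8}$. This proves (19), and the lemma follows from Section E.1. ∎

## F. Proofs of Theorems 2 and 3

**Theorem 2.** If $V\ge1/40$, then $400V^2\ge\frac14$. The pair $(\frac14,0)$ is a ceiling, as witnessed by a uniform bit $X=Y$ independent of $A$, with $f^\star(x)=x$.

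Otherwise, apply Lemma 3 with
$$m=k,\quad q=\frac1k,\quad v=\max\{40V,\varepsilon^{1-1/k}\}<1,\quad \Lambda=v^{-1/(k-1)},\quad \omega=\sqrt{\frac{10V}v}\le\frac12,\quad \tau=\frac\omega4 .$$
Then $\operatorname{gain}(U)\ge v(\omega\tau-2\tau^2)=10V/8>V$. Lemma 4 gives the ceiling $\alpha=10Vv$, $\beta=80k^3V\Lambda$. The claimed bound follows from $v\le40V+\varepsilon^{1-1/k}$ and $\Lambda\varepsilon\le\varepsilon^{1-1/k}$. ∎

**Theorem 3.** For $k\ge3$, choose $s\in(0,\frac12)$ with $\kappa(V)<s^2\le\alpha$, so that $s-s^2>V$. Apply Lemma 3 with $m=3$, $\Lambda=1/(2s)$, $\tau=\frac12$ and $\omega=\Lambda/2$. This value of $\omega$ is allowed because $|x_1|=1/\Lambda$. We have $\omega^2v^2=s^2$, and the lower bound on $\operatorname{gain}(U)$ tends to $s-s^2$ as $q\to0$. Fix a sufficiently small $q$ and apply Lemma 4.

For $k=2$, take $m=2$, $\omega=\tau=\frac12$, and $v=1/\Lambda\in(4V,1)$ with $v^2/4\le\alpha$. Then $\omega^2v^2=v^2/4$, and the lower bound on $\operatorname{gain}(U)$ tends to $v/4>V$ as $q\to0$. Again Lemma 4 applies. ∎

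## G. Proof of Theorem 4

**Construction.** Choose $\tau>0$ with $\frac14-\tau\ge V$, and let $b=\tau/(2-3\tau)$. Let $Y$ be a uniform bit. Let $A=Y$ with probability $(1+b)/2$, and $A=1-Y$ otherwise. Obtain $U$ by flipping $Y$ with probability $\tau$ when $A=Y$, and with probability $\tau/2$ otherwise. Let $G=|Y-\tau|$.

The bits $U$ and $A$ are uniform and agree with probability $\frac12$, so they are independent. Also $\operatorname{gain}(U)\ge\frac14-\tau\ge V$.

For a randomized function $\pi$ of $G$, let $K_z(y)=\mathbb P[\hat Y\ge z\mid Y=y]$. Then $\gamma_{1,z}(\pi)=\frac b2(K_z(1)-K_z(0))$, and so
$$\operatorname{gain}(\pi)\le2c(\pi)=\frac12\int_0^1\bigl(K_z(1)-K_z(0)\bigr)\,dz\le\frac{\operatorname{disp}(\pi)}b .$$
By Section E.1, it remains to find a decoy class for oracle (1).

**Decoys.** For every target $u\in[0,1]$,
$$\mathbb E[(U-u)^2\mid G,A,Y]-(G-u)^2\ge\tau/4. \tag{21}$$
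Indeed, the left side is affine in $u$. It is at least $\tau/2-\tau^2$ at $u=Y$, and at least $\tau-\tau^2$ at $u=1-Y$. Both are at least $\tau/4$, since $\tau\le\frac14$.

Let $\mathcal F_0$ consist of all $[0,1]$-valued functions that differ from $g$ at no more than $r$ points. Adding one function leaves pseudo-dimension at most $r+1$.

After merging repeated points and dropping a constant, a query has the form $\Phi(f)=\sum_xW_x(f(x)-u_x)^2$, with $W_x\ge0$ and $u_x\in[0,1]$. Let $I$ index the $r$ largest weights. Let $f_0$ equal $u_x$ on $I$ and $g$ elsewhere.

If a weight in $I$ is zero, then $\Phi(f_0)=0$ and (19) is immediate. Otherwise, rescale so that the smallest weight in $I$ is one, and put $w_x=\min\{W_x,1\}$. For admissible $f$,
$$\Phi(f)-\Phi(f_0)\ge\sum_xw_xZ_x,\qquad Z_x=(f(x)-u_x)^2-(f_0(x)-u_x)^2 ,$$
because $Z_x\ge0$ on $I$. The variables $Z_x$ are independent and lie in $[-1,1]$. By (21), each has mean at least $\tau/4$. We also have $\sum_xw_x^2\le\sum_xw_x$ and $\sum_xw_x\ge r$. Hoeffding's inequality therefore bounds the probability of a negative sum by $e^{-\tau^2r/32}$. This proves (19), so $(0,1/b)$ is a ceiling. ∎
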